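\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\title{\bf The fuzzy sphere effective action near the semicircle
from Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Polychronakos' formula for the large-$N$ effective action of
the eigenvalues of a scalar field on the fuzzy sphere, near semicircular distributions.
Up to explicit terms, this action is the logarithm of the ratio of the eigenvalue
densities of two Gaussian ensembles. Jensen's inequality, applied once in each ensemble,
gives both its value and its first variation at every semicircle. The same ratio fixes
its expansion through sixth order for symmetric distributions. The kinetic term may be
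the Laplacian, or any nonnegative function of it that annihilates constants and has a
continuous uniform scaling limit. The critical line of the quartic theory is recovered
in the second-moment approximation, restricted to symmetric distributions.
\end{abstract}

\section{Introduction and conclusions}

The fuzzy sphere \cite{Mad} replaces the functions on a sphere by $N\times N$ matrices
while keeping rotational symmetry. A real scalar field on it is a hermitian random
matrix. The potential depends only on the eigenvalues of this matrix, but the kinetic
term also involves its eigenvectors. Integrating these out produces an effective action
for the eigenvalues, which governs the phases of the theory.

The first terms of this action were computed by O'Connor and S\"amann
\cite{OS,Sae1,Sae2}. Nonperturbative information comes from the free field, whose
eigenvalues were found to follow a semicircle law by Steinacker \cite{Ste} and by Nair,
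Polychronakos and Tekel \cite{NPT}. From this law Polychronakos \cite{Pol} deduced that
the rescaled large-$N$ action for symmetric distributions is
\begin{equation}
S=\tfrac12F(t_2)+R,\qquad F(t)=\ln\frac{t}{1-e^{-t}},
\label{intro}
\end{equation}
where $t_2$ is the variance of the eigenvalues. The remainder $R$ vanishes on
semicircles together with its first variation, and it begins at eighth order in the
eigenvalues. He also determined $F$ for other kinetic terms. Dropping $R$ gives the
second-moment approximation, on which much of the later work on the phase diagram rests
\cite{Tek,ST1,ST2}.

The derivation in \cite{Pol}, which is followed by the later accounts known to us, has
four stages. Planar diagrams are summed to obtain the semicircle law. The action is
assumed to have a large-$N$ multitrace expansion, and the saddle-point equation for the
eigenvalues is used to constrain its coefficients order by order. That equation is then
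solved, and the radius of the solution is matched to the planar one. This leaves a
differential equation for $F$, which is integrated.

Here the last three stages are replaced by one inequality. Write the ratio of the joint
eigenvalue densities of the free field and of the Gaussian unitary ensemble (GUE) as
$e^{-N^2h}$. The function $h$ is the effective action plus an explicit quadratic term
and an explicit constant. By Jensen's inequality its mean is nonnegative in the GUE and
nonpositive for the free field. Both ensembles concentrate on the same semicircle, so
$h$ vanishes there, and this is the formula for $F$. Displacing the eigenvalues by an
amount $\epsilon$ costs only $O(\epsilon^2)$ in either inequality, so the first
variation of $h$ vanishes too. No saddle-point equation is needed, and neither the
existence of a limiting action nor its expansion is assumed. The first stage is
replaced by an integration by parts, which we give in full.

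The result and the use of an auxiliary mass are due to \cite{Pol}. The closest
antecedent of our comparison is Steinacker's replacement of the free action, in the
eigenvalue sector, by a Gaussian matrix model with the same partition function
\cite{Ste}. The inequality is the Gibbs--Bogoliubov variational bound, and the cost of
a displacement is computed as in Talagrand's proof of the Gaussian transport inequality
\cite{Tal}. Our proof of the semicircle law is an instance of a standard method
\cite{PS}; far more general statements are in \cite{BBH}. What we add is the two-sided
use of the variational bound to determine the effective action.

Section 2 contains the semicircle law, the precise form of (\ref{intro}) and its proof.
Section 3 recovers the critical line of \cite{Pol}. As in that paper, this line belongs
to the second-moment approximation with symmetric distributions, and we make no claim
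about the exact interacting theory.

\section{Derivation of the effective action}

\subsection{The model and its scaling}

Let $L_\alpha$ generate the irreducible $N$-dimensional representation of $SU(2)$. The
Casimir $C_2(M)=\sum_\alpha[L_\alpha,[L_\alpha,M]]$ acts on the $N^2$-dimensional real
space of hermitian matrices. Its eigenvalues are $\ell(\ell+1)$, with multiplicity
$2\ell+1$, for $0\le\ell<N$. We write
\[
\tr=\tfrac1N\Tr,\qquad \langle X,Y\rangle=\tr XY,\qquad \|X\|^2=\tr X^2 .
\]
With $M=N^{-1/2}X$, $r_0=N^2r$, $g_0=N^3g$ and $K=C_2/N^2$, the action of the field is
\begin{equation}
\Tr\Big[\frac12MC_2(M)+\frac{r_0}2M^2+\frac{g_0}4M^4\Big]
=N^2\Big[\frac12\langle X,KX\rangle+\frac r2\tr X^2+\frac g4\tr X^4\Big].
\end{equation}
More generally, $K$ may be any function of $C_2$ whose eigenvalues $K_\ell$ satisfy
\begin{equation}
K_0=0,\qquad 0\le K_\ell\le\kappa,\qquad \max_\ell|K_\ell-k(\ell/N)|\to0,
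\label{hyp}
\end{equation}
with $\kappa$ fixed and $k$ continuous on $[0,1]$. The Laplacian has $k(s)=s^2$. A
kinetic term $\ell^\alpha$ with $\alpha>0$ has $k(s)=s^\alpha$, under the scaling
$M=N^{(1-\alpha)/2}X$. A bar will denote the mean of the $N^2$ eigenvalues of an
operator. Thus $\overline{q(K)}\to\int_0^1q(k(s))\,2s\,ds$ for continuous $q$.

\subsection{Large-$N$ moments of the free field}

Let the propagator $G$ be a function of $C_2$ with $0\le G\le\gamma$, with eigenvalues
$G_a$ and orthonormal hermitian eigenvectors $T_a$. The corresponding Gaussian ensemble is
\begin{equation}
X=\frac1N\sum_a\sqrt{G_a}\,y_aT_a ,
\end{equation}
where the $y_a$ are independent standard normal variables. A constant $G$ gives the GUE.
Let $\sigma_n$ be the moments of the centered semicircle of variance one, so that the
odd ones vanish and $\sigma_{2n}$ is the $n$th Catalan number. We show that
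\begin{equation}
\tr X^n=\sigma_n\,\overline G^{\,n/2}+O(1/N)\qquad\text{in every }L^p,\ p<\infty,
\label{semi}
\end{equation}
with constants depending only on $n$, $p$ and $\gamma$.

We use two textbook facts. For a polynomial $u(y)$, the $L^p$ norm of $u-\E u$ is at
most that of $|\nabla u|$ times a constant depending only on $p$ \cite{Pis}. Also, each
moment of the operator norm $\|X\|_{\rm op}$ in the GUE is bounded uniformly in $N$
\cite{AGZ}. The second fact extends to our $X$: adding an independent matrix with
propagator $\gamma-G$ gives a GUE matrix, and by convexity it can only increase these
moments.

The ensemble is $SU(2)$ invariant, so by Schur's lemma $\E X^n$ is a scalar $m_n$. For
hermitian $B$ with $\|B\|=1$, the $y$-gradient of $\langle B,X^n\rangle$ has length at
most $n\sqrt\gamma\,\|X\|_{\rm op}^{n-1}/N$. Hence, uniformly in $B$,
\begin{equation}
\langle B,X^n-m_n\rangle=O(1/N)\qquad\text{in every }L^p .
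\label{conc}
\end{equation}
By the case $B=1$, it remains only to find $m_n$. Integration by parts in the $y_a$ gives
\begin{equation}
m_{n+2}=\sum_{j=0}^n\E\,\langle\eta(X^j),X^{n-j}\rangle,\qquad
\eta(Y)=\frac1{N^2}\sum_aG_aT_aYT_a .
\label{loop}
\end{equation}
The operator $\eta$ is symmetric, and $\eta(1)=\E X^2=\overline G$. Since the map
$Y\mapsto AYB$ has trace $\Tr A\,\Tr B$, the squares of the eigenvalues of $\eta$ add up to
\[
N^{-4}\sum_{a,b}G_aG_b(\Tr T_aT_b)^2=\overline{G^2}\le\gamma^2 .
\]
Applying (\ref{conc}) to an orthonormal eigenbasis of $\eta$, we get
$\E\|\eta(X^j-m_j)\|^2=O(N^{-2})$. By the Cauchy--Schwarz inequality, (\ref{loop}) becomes
\[
m_{n+2}=\overline G\,\sum_{j=0}^nm_jm_{n-j}+O(1/N),\qquad m_0=1,\quad m_1=0 .
\]
This is the Catalan recursion, and (\ref{semi}) follows.

\subsection{The effective action}

The effective action of the kinetic term is defined by the normalized Haar integral
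\begin{equation}
e^{-N^2S(X)}=\int_{U(N)}dU\,
\exp\Big(-\frac{N^2}2\langle UXU^{-1},K(UXU^{-1})\rangle\Big).
\end{equation}
It is unitarily invariant, and adding a scalar to $X$ does not change it, as $K_0=0$.
It is therefore a function of the moments $t_n=\tr(X-\tr X)^n$. Comparing the exponents
for each $U$ shows that
\begin{equation}
|S(X)-S(Y)|\le\tfrac12\kappa\,\|X-Y\|\,\|X+Y\| .
\label{lip}
\end{equation}

To state the result, let
\begin{equation}
f(z)=\int_0^1\frac{2s\,ds}{k(s)+z},\qquad t_{\max}=f(0^+)\in(0,\infty].
\end{equation}
For $0<t<t_{\max}$ there is a unique $z=z(t)>0$ with $f(z)=t$, and $zt\le1$. Put
\begin{equation}
F(t)=1-zt+\int_0^1\ln\big[t\,(k(s)+z)\big]\,2s\,ds .
\label{F}
\end{equation}
Expressions of this form are familiar from the spherical model \cite{BK,GM}. The right
side is stationary in $z$, so
\begin{equation}
F'(t)=\frac1t-z,\qquad t=f(z),
\label{boot}
\end{equation}
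which are the equations that define $F$ in \cite{Pol}. For the Laplacian,
$f(z)=\ln(1+1/z)$ and $t_{\max}=\infty$, and (\ref{F}) gives
\begin{equation}
z=\frac1{e^t-1},\qquad F(t)=\ln[t(1+z)]=\ln\frac t{1-e^{-t}} .
\end{equation}

The main result of \cite{Pol} consists of the following two statements. We prove them
for every kinetic term obeying (\ref{hyp}), without assuming that the distribution of
the eigenvalues is symmetric.

\medskip\noindent
{\bf (A)} {\it Let $0<t<t_{\max}$. Let $\Lambda=\Lambda_N$ be hermitian matrices whose
eigenvalue distributions tend weakly to the centered semicircle of variance $t$, with
$\tr\Lambda^2\to t$. Let $Y=\Lambda+\phi(\Lambda)$, where $\phi$ is a smooth real
function with $|\phi'|\le\epsilon$. Then, for small $\epsilon$ and uniformly in $\phi$,}
\begin{equation}
\limsup_{N\to\infty}\big|S(Y)-\tfrac12F(t_2(Y))\big|=O(\epsilon^2).
\label{A}
\end{equation}

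\noindent
{\bf (B)} {\it Let $S_n$ be the term of degree $2n$ in the Taylor series of the even
function $S$ at $X=0$. For $N\ge2n$, write it as a polynomial in $t_2$ and the
deviations $\delta_j=t_j-\sigma_jt_2^{j/2}$, $j\ge3$. As $N\to\infty$, the coefficient
of $t_2^n$ tends to the corresponding coefficient of $\frac12F(t_2)$. The coefficients
of the terms linear in the $\delta_j$ tend to zero, and those of the terms quadratic in
the $\delta_j$ stay bounded.}

\medskip
Statement (A) says that $R=S-\frac12F(t_2)$ and its first variation vanish on
semicircles at large $N$. Statement (B) says the same at each order of perturbation
theory. The restriction $t<t_{\max}$, which is also present in \cite{Pol}, is removed
in section \ref{other}.

\subsection{Comparison of two Gaussian ensembles}

An ensemble with invertible propagator $G$ has density
\[
p(X)=\Big(\frac{N^2}{2\pi}\Big)^{N^2/2}(\det G)^{-1/2}\,
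e^{-\frac{N^2}2\langle X,G^{-1}X\rangle}.
\]
Let the subscript $0$ refer to the GUE with $G=t$, and the subscript $1$ to the free
field with $G=(K+z)^{-1}$. For any $t,z>0$, the average of $p_1$ over unitary
conjugations is $p_0\,e^{-N^2h}$, where
\begin{equation}
h(X)=S(X)-\frac12\Big(\frac1t-z\Big)\tr X^2-\frac12\,\overline{\ln[t(K+z)]} .
\label{h}
\end{equation}
Consequently, for unitarily invariant functions $w$,
\begin{equation}
\E_1w=\E_0\big[w\,e^{-N^2h}\big],\qquad\text{and in particular}\qquad
\E_0\,e^{-N^2h}=1=\E_1\,e^{N^2h}.
\label{ratio}
\end{equation}

To prove (A), take $z=z(t)$ and $\epsilon\le\frac12$. Since (\ref{A}) is unaffected by
scalar shifts, we may assume $\phi(0)=0$, so that $\|\phi(X)\|\le\epsilon\|X\|$. In an
eigenbasis of $X$, with eigenvalues $x_i$, the derivative of $X\mapsto\phi(X)$
multiplies the $ij$ entry by
\[
d_{ij}=\frac{\phi(x_i)-\phi(x_j)}{x_i-x_j},\qquad |d_{ij}|\le\epsilon ,
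\]
read as $\phi'(x_i)$ when $x_i=x_j$. Thus $\Phi(X)=X+\phi(X)$ is a diffeomorphism with
Jacobian $\prod_{i,j}(1+d_{ij})$.

Put $u=-h$ in ensemble $0$ and $u=h$ in ensemble $1$. In either case $\E\,e^{N^2u}=1$.
Change variables by $\Phi$ in this integral and apply Jensen's inequality:
\begin{align*}
0&=\frac1{N^2}\ln\E\Big[e^{N^2u(\Phi(X))}\,\frac{p(\Phi(X))}{p(X)}
\prod_{i,j}(1+d_{ij})\Big]\\
&\ge\E\Big[u(\Phi(X))-\langle\phi(X),G^{-1}X\rangle
-\frac12\langle\phi(X),G^{-1}\phi(X)\rangle+\frac1{N^2}\sum_{i,j}\ln(1+d_{ij})\Big].
\end{align*}
Integration by parts gives
$\E\langle\phi(X),G^{-1}X\rangle=N^{-2}\,\E\sum_{i,j}d_{ij}$, so the terms of first
order in $\phi$ cancel. Since $d-\ln(1+d)\le d^2$ for $|d|\le\frac12$, we are left with
\begin{equation}
\E\,u(\Phi(X))\le\epsilon^2+\tfrac12\E\langle\phi(X),G^{-1}\phi(X)\rangle
\le\tfrac12(3+\kappa t)\,\epsilon^2+o(1).
\label{jensen}
\end{equation}
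The last step uses $G^{-1}\le\kappa+1/t$ and $\E\|X\|^2=\overline G\to t$, which hold in
both ensembles.

On the left of (\ref{jensen}) we may replace $X$ by $\Lambda$. Indeed, by (\ref{semi})
the moments of $X$ tend in probability to those of the semicircle of variance $t$,
which is determined by its moments. On the line, weak convergence together with
convergence of second moments is equivalent to $L^2$ convergence of quantile functions.
So if $X$ and $\Lambda$ are both put in increasing diagonal form, then
$\|X-\Lambda\|\to0$ in probability. By (\ref{lip}), $h(\Phi(X))-h(Y)\to0$ in
probability. It also tends to zero in mean, because it is at most a constant times
$1+\|X\|^2$ in absolute value, and this is bounded in $L^2$.

Now (\ref{jensen}) bounds $-h(Y)$ in one ensemble and $h(Y)$ in the other. By
(\ref{F}), (\ref{boot}) and (\ref{h}), the two bounds together read
\begin{equation}
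\limsup_{N\to\infty}\Big|S(Y)-\tfrac12F(t)-\tfrac12F'(t)\,(\tr Y^2-t)\Big|
\le\tfrac12(3+\kappa t)\,\epsilon^2 .
\label{tangent}
\end{equation}
Both $\tr Y$ and $\tr Y^2-t$ are $O(\epsilon)+o(1)$, and $t_2(Y)=\tr Y^2-(\tr Y)^2$.
Taylor's formula for $F$ therefore turns (\ref{tangent}) into (\ref{A}). This proves (A).

\subsection{The perturbative expansion}

If one grants, as in \cite{Pol}, that the large-$N$ action is given by a power series
in the moments, then (B) is simply (A) written in the coordinates $t_2,\delta_j$. The
identity (\ref{ratio}) also proves (B) without this assumption. The only further input
is the central limit theorem for the ordinary GUE \cite{Joh}: for $G=1$, any finite set
of the variables
\[
\xi_j=N(\tr X^j-\sigma_j),\qquad j\ge1,
\]
converges in law to a nondegenerate Gaussian vector. By (\ref{semi}) their joint
moments converge as well.

Replace $K$ by $\beta K$, so that $S=\sum_n\beta^nS_n$. In (\ref{h}) take $t=1$, and
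for small $\beta$ choose $z=1+O(\beta)$ so that $\overline{(\beta K+z)^{-1}}=1$ exactly.
The Taylor coefficients of $z$ are fixed polynomials in the $\overline{K^j}$, and hence
converge as $N\to\infty$. The propagator of ensemble $1$ is then
$1+\sum_{j\ge1}\beta^jD_j$, where each $D_j$ is a polynomial in $K$, bounded uniformly
in $N$, with $\overline{D_j}=0$.

Fix $n$ and a monomial $w$ in the $\xi_j$. By Wick's theorem, the mean of $w$ for the
propagator $1+\sum_{j\le n}s_jD_j$ is a polynomial of bounded degree in
$s_1,\dots,s_n$. By (\ref{semi}) this polynomial is bounded, uniformly in $N$, on a
fixed neighborhood of $s=0$. Its coefficients are therefore bounded. Setting
$s_j=\beta^j$, we see that the coefficient of $\beta^n$ in $\E_1w$ is bounded. In view
of (\ref{ratio}), this says that
\[
\E_0[w\,Q_n]=O(1),\qquad\text{where}\quad e^{-N^2h}=1+\sum_{n\ge1}\beta^nQ_n .
\]
Here $Q_n$ is an invariant polynomial in $X$ of degree at most $2n$, so it is a linear
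combination of a fixed finite set of monomials $w$. By the central limit theorem their
Gram matrix $\E_0[ww']$ has an invertible limit. Hence $Q_n$ has bounded coefficients
as a polynomial in the $\xi_j$. Taking the logarithm, the same is true of each order
of $N^2h$.

Finally put $\tr X=0$ and $\tr X^2=1$, so that $\xi_1=\xi_2=0$ and $\xi_j=N\delta_j$
for $j\ge3$. Then (\ref{h}) reads
\begin{equation}
\sum_n\beta^nS_n=\frac12\Big[1-z+\overline{\ln(\beta K+z)}\Big]
+\frac1{N^2}\sum_n\beta^nP_n(N\delta_3,N\delta_4,\dots),
\end{equation}
where each polynomial $P_n$ has bounded coefficients. The bracket tends, order by
order, to $F(\beta)$, as one sees by putting $t=\beta$ in (\ref{F}) and rescaling $z$
there by $\beta$. The last sum, with its prefactor, contributes $O(N^{-2})$ to the
constant term, $O(N^{-1})$ to the linear terms and $O(1)$ to the quadratic terms.
Homogeneity restores the powers of $t_2$, and (B) is proved.

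For symmetric distributions the odd $\delta_j$ vanish. The only monomials of degree at
most ten with two or more deviations are then $\delta_4^2$, $t_2\delta_4^2$ and
$\delta_4\delta_6$. Up to coefficients that tend to zero, we obtain the expansion of
\cite{Pol},
\begin{equation}
S=\tfrac12F(t_2)+(b_1+b_2t_2)(t_4-2t_2^2)^2+c\,(t_4-2t_2^2)(t_6-5t_2^3)+\cdots,
\end{equation}
where $b_1,b_2,c$ are bounded and the dots begin at twelfth order. In particular $F$
alone gives the action through sixth order. For the Laplacian this is
$t_2/4-t_2^2/48$, in agreement with \cite{Sae1}. The eighth-order calculation of
\cite{Sae2} gives $b_1\ne0$, so the remainder is present at the next order.

\subsection{Kinetic terms with finite $t_{\max}$}
\label{other}

The threshold $t_{\max}$ can be finite, as it is for $k(s)=s^\alpha$ with $\alpha<2$.
In that case (A) remains true for $t\ge t_{\max}$ if we set $z(t)=0$ in (\ref{F}), so
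that $F(t)=\ln t+{\rm const}$. This form was encountered in \cite{Pol}, where the
bootstrap was not considered reliable in that range.

To see this, replace $K$ by $\max(K-\theta,0)$ with $\theta>0$, which changes $S(Y)$ by
at most $\frac12\theta\|Y\|^2$. The new profile $k_\theta$ vanishes near $s=0$, so its
threshold is infinite. Hence (\ref{tangent}) holds for it, with some $z_\theta>0$ and
the same right side. We have $z_\theta\le\theta$, since otherwise $k_\theta+z_\theta>k$
and $t<t_{\max}$. Thus $k_\theta+z_\theta\to k$ uniformly as $\theta\to0$. The
logarithms converge in $L^1(2s\,ds)$, because the identity
$\int_0^1(k_\theta+z_\theta)^{-1}2s\,ds=t$ keeps them bounded in $L^2$. This gives
(\ref{tangent}) with $z=0$. Taylor's formula still applies at $t_{\max}$, because
$|f'|\ge f^2$ makes $z(t)$, and with it $F'$, locally Lipschitz.

\section{The phase transition in the second-moment approximation}

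\subsection{The equilibrium density}

Let $g>0$. Following \cite{Pol}, we now drop $R$ and consider only symmetric eigenvalue
densities $\rho$, of unit mass and second moment $t$. Their free energy is
\begin{equation}
\frac12F(t)+\frac r2\,t+\frac g4\int x^4\rho(x)\,dx
-\iint\ln|x-y|\,\rho(x)\rho(y)\,dx\,dy .
\end{equation}
Its first variation is that of the ordinary quartic model with potential
$\frac12\omega x^2+\frac14gx^4$, where $\omega=r+F'(t)$. The free energy of the latter
model is convex in $\rho$, so a minimizer must be its equilibrium density, which is
classical \cite{BIPZ,Shi}. For $\omega\ge-2\sqrt g$ it is
\begin{equation}
\rho(x)=\frac{1-v+ga^2x^2}{2\pi a^2}\sqrt{4a^2-x^2},\qquad
\omega a^2=1-3v,\qquad t=a^2(1+v),
\end{equation}
with $v=ga^4\in(0,1]$. For $\omega<-2\sqrt g$ it is supported on two intervals, and
$t=-\omega/g$. The two branches meet at $v=1$, where $t=2/\sqrt g$.

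\subsection{The critical line}

By (\ref{boot}), the condition $\omega=r+F'(t)$ is $r=z(t)+\omega-1/t$. On the two
branches it becomes
\begin{equation}
r=z(t)-
\begin{cases}
\sqrt{gv}\;\dfrac{2+3v}{1+v}, & t=(1+v)\sqrt{v/g}\le2/\sqrt g,\\[8pt]
gt+1/t, & t\ge2/\sqrt g .
\end{cases}
\end{equation}
The function $z(t)$ is nonincreasing, and the subtracted term is continuous and
strictly increasing in $t$. So $r$ decreases strictly from $+\infty$ to $-\infty$ as
$t$ grows, and each $r$ has exactly one self-consistent symmetric density. Its support
splits at $t=2/\sqrt g$, that is, at $r_c=-\frac52\sqrt g+z(2/\sqrt g)$. For the
Laplacian this is the critical line of \cite{Pol}, including its nonperturbative term:
\begin{equation}
r_c=-\frac52\sqrt g+\frac1{e^{2/\sqrt g}-1}.
\end{equation}

\end{document}
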